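# Hessian-barrier algorithms on spectrahedra: arbitrary limit dynamics and a threshold for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded gradient descent sequences on a polynomial converge to a critical point. We show that this fails for the Hessian-barrier algorithm with the log-determinant barrier, even when the objective is a convex polynomial. Up to an arbitrarily small perturbation, every vector field pointing into a ball describes the long-run motion of the iterates along the solution set of such a problem. In particular, the iterates can accumulate on a cycle or on a strange attractor. For non-convex polynomials they can accumulate at points violating the KKT conditions, from an open set of starting points. The same holds for the Bregman gradient method and the Hessian Riemannian gradient flow. We also determine the effect of a barrier parameter decreasing like $k^{-\gamma}$. For $\gamma>1$ all these phenomena persist. For $\gamma<1$ convergence is restored for convex polynomials, but not for non-convex ones.

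## 1 Introduction

We study interior first-order methods for the problem

$$
f^*=\min\{f(x):x\in\mathcal X\},\qquad \mathcal X=\{x\in\mathbb R^n:\mathcal A(x)\succeq0\}. \tag{P}
$$

Here $\mathcal A$ is an affine map into the symmetric matrices, $\mathcal X$ is compact, and $f$ is a polynomial. The barrier $h=-\ln\det\mathcal A$ defines a Riemannian metric $H=\nabla^2h$ on the interior of $\mathcal X$, with gradient flow

$$
\dot x=-H(x)^{-1}\nabla f(x). \tag{1.1}
$$

Flows of this type were studied in [1, 8]. Discretizing (1.1) in the variable $\nabla h(x)$ gives the Bregman gradient method [4]. Discretizing it in $x$ gives the Hessian-barrier algorithm (HBA), introduced for polyhedra in [9].

Dvurechensky, Staudigl and Uribe [14] extended HBA to convex sets with a generalized self-concordant kernel, including (P). They apply it to the potential $F_\mu=f+\mu h$ with a fixed $\mu>0$. The iterates then stay away from the boundary, and their accumulation points are stationary for $F_\mu$. To solve (P) itself, $\mu$ must vanish or tend to zero. The conclusion of [14] asks for such a variant and suggests that it may have stronger convergence properties.

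This raises two questions. Do the iterates converge? Are their accumulation points KKT points of (P)? For Euclidean gradient methods with polynomial data, both answers are positive by the Łojasiewicz inequality [18, 2]. We show that both are negative for the standard barrier of semidefinite programming.

### 1.1 Our approach

The map

$$
\begin{pmatrix}u&b\\ b&z\end{pmatrix}\mapsto\begin{pmatrix}u&tb\\ tb&t^2z\end{pmatrix}
$$

is an isometry of the log-determinant metric. As $t\to0$ it pushes the cone onto a face and leaves $u$ unchanged. If $f$ is homogeneous under this map, we can divide out the approach to the face. What remains is a gradient field plus the generator of the isometry.

For the logarithmic barrier of the orthant, the generator of a diagonal scaling is itself a gradient. For semidefinite matrices it is not. We show that this extra term can cancel the contraction caused by convexity and then drive any prescribed motion.

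The tools are classical: weighted blow-up and invariant manifolds. The main statement is modelled on Smale's theorem that competing species can have arbitrary dynamics [23].

### 1.2 Available convergence results

*Convex objectives.* Convergence of function values is well understood for the flow [1] and for the Bregman gradient method [4]; see [11] for logarithmic barriers. Optimality of accumulation points of affine scaling in convex semidefinite programming is studied in [22]. The standard proofs of convergence of the iterates need a Bregman distance that extends to the boundary. This excludes barriers, and on compact domains the usual hypotheses force a polytope [21].

*Non-convex objectives.* The Łojasiewicz argument for Bregman methods in [7] assumes that the kernel is finite on all of $\mathbb R^n$. The results of [9] concern separable kernels on polyhedra. The papers [14, 13] bound the time needed to reach an approximately stationary point.

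*Negative results.* The closest earlier work is by Bolte and Pauwels [6], who construct non-convergent Bregman sequences and Hessian Riemannian flows. Their kernels are built for that purpose by interpolating infinitely many convex sets. Ding and Toh [12] obtain non-KKT accumulation for entropic mirror descent with a specially constructed smooth objective. Long finite stalls near non-stationary boundary points are studied in [10]. Muramatsu [19] showed that affine scaling for linear semidefinite programs can converge to a non-optimal point; that failure comes from steps which do not shrink in the local norm.

We know of no earlier example of non-convergence of (1.1) with a polynomial objective and a standard barrier.

### 1.3 Our contribution

1. For convex polynomials, the limit dynamics are arbitrary up to a $C^1$-small perturbation (Theorem 4.1). This holds for $\mu_k=0$ and for $\mu_k=O(k^{-\gamma})$ with $\gamma>1$. Matrix blocks of size at most two suffice.
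2. Under the same schedules, non-convex polynomials can produce non-KKT accumulation points from an open set of starting points (Theorem 4.3).
3. If $1/\mu_{k+1}-1/\mu_k\to0$, then HBA converges for every convex polynomial (Theorem 5.1). Thus $\gamma=1$ is the critical exponent in the convex case.
4. For non-convex polynomials, no exponent $\gamma\in(0,1)$ guarantees convergence (Theorem 5.2).

Section 2 fixes the setting and gives an explicit example. Section 3 derives the vector field governing the iterates near the boundary. Sections 4 and 5 treat fast and slow schedules. Two technical proofs are in the appendices.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|v\|_x=\langle H(x)v,v\rangle^{1/2}$ for the local norm, and $\|\cdot\|_x^*$ for its dual. The Bregman divergence is $D_h(x',x)=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle$. The set of accumulation points of the iterates started at $x^0$ is $\omega(x^0)$. The closed unit ball of $\mathbb R^d$ is $\mathbb B$.

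## 2 Setup and preliminaries

### 2.1 The barrier and the methods

We assume that $\mathcal A(x)\succ0$ for some $x$. Then $h$ is a $\theta$-self-concordant barrier, where $\theta$ is the size of the matrices. We use the following standard estimates [20], which also hold for the conjugate $h^*$. With $t=\|x'-x\|_x$,

$$
D_h(x',x)\ge t-\ln(1+t)\ge\frac t2-1,\qquad \langle\nabla h(x')-\nabla h(x),x'-x\rangle\ge\frac{t^2}{1+t}. \tag{2.1}
$$

If $t\le1/2$, then

$$
D_h(x',x)+D_h(x,x')\le2t^2,\qquad \|\nabla h(x')-\nabla h(x)-H(x)(x'-x)\|_x^*\le2t^2. \tag{2.2}
$$

The pair $(f,h)$ is *$L$-smooth* if $Lh-f$ is convex. Dikin ellipsoids lie in $\mathcal X$, so $|v|\le\operatorname{diam}(\mathcal X)\|v\|_x$. Hence every polynomial is $L$-smooth for some $L$. A point $x\in\mathcal X$ is a *KKT point* if $\langle\nabla f(x),x'-x\rangle\ge0$ for all $x'\in\mathcal X$.

Given a schedule $\mu_k\ge0$, put

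$$
v^k=-H(x^k)^{-1}\nabla F_{\mu_k}(x^k),\qquad \lambda_k=\|v^k\|_{x^k}.
$$

We consider two methods:

$$
x^{k+1}=x^k+\alpha_kv^k,\qquad \alpha_k=\frac1{\lambda_k+L+\mu_k}, \tag{HBA}
$$

$$
\nabla h(x^{k+1})=\nabla h(x^k)-\alpha_k\nabla F_{\mu_k}(x^k),\qquad \alpha_k=\frac1{L+\mu_k}. \tag{BG}
$$

For constant $\mu_k$, the first is the algorithm of [14] with its optimal step size. For $\mu_k=0$, the second is the Bregman gradient method. Both satisfy

$$
\|x^{k+1}-x^k-\alpha_kv^k\|_{x^k}\le2(\alpha_k\lambda_k)^2\qquad\text{whenever }\alpha_k\lambda_k\le1/2. \tag{2.3}
$$

For (BG) this is (2.2) applied to $h^*$. Neither sequence changes if $f$, $L$ and all $\mu_k$ are multiplied by the same positive number.

### 2.2 Elements of dynamical systems

A *stable cycle* is a non-constant periodic orbit whose nontrivial Floquet multipliers have modulus less than one. We use three classical facts.

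**(D1)** Let $\mathbb T$ be a torus and $\beta>0$. Every vector field on $\mathbb T\times\mathbb R^d$ that is sufficiently $C^1$-close to $(\zeta,y)\mapsto(0,-\beta y)$ has an invariant $C^1$ graph $y=\Phi(\zeta)$. Moreover, $\|\Phi\|_{C^1}$ tends to zero with the size of the perturbation [16, Thm. 4.1].

**(D2)** A stable cycle $\Gamma$ of a field $Y$ persists under $C^1$-small perturbations, and a fixed neighborhood of $\Gamma$ stays in its basin. A curve that starts close enough to $\Gamma$ remains in a prescribed neighborhood of $\Gamma$ as long as $|p'-Y(p)|$ is small enough. If in addition $|p'-Y(p)|\to0$, its limit set is $\Gamma$ (see [5, §§5–6]).

**(D3)** A compact hyperbolic invariant set persists under $C^1$-small perturbations, up to a homeomorphism mapping oriented orbits to oriented orbits [17, §18.2].

### 2.3 An example

The phenomenon is already visible on the cone of matrices $X=\begin{pmatrix}u&b\\ b&z\end{pmatrix}\succ0$. Take the non-convex quartic

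$$
f=z\varphi_1(u)+b^2\varphi_2(u),\qquad \varphi_1=6-6u+7u^2-3u^3,\quad \varphi_2=3u^2-4u-1.
$$

The flow (1.1) reads $\frac d{dt}X^{-1}=\nabla f(X)$. Write

$$
X^{-1}=\begin{pmatrix}1/u+\rho&-\pi\\-\pi&S\end{pmatrix},\qquad \rho=\frac{\pi^2}S,
$$

so that $b=u\pi/S$ and $z=(1+u\rho)/S$. In the time $d\tau=dt/S$ we get

$$
(\ln S)'=\varphi_1,\qquad (\ln|\pi|)'=-u\varphi_2,\qquad (1/u+\rho)'=(1+u\rho)\,\partial_u\varphi_1+u^2\rho\,\partial_u\varphi_2.
$$

These equations reduce to the predator–prey system

$$
u'=-u^2(9u^2-14u+6)(\rho-1),\qquad \rho'=\rho\,(u-1)(6-2u-3u^2).
$$

Its first integral

$$
\rho-\ln\rho+\int_1^u\frac{(t-1)(6-2t-3t^2)}{t^2(9t^2-14t+6)}\,dt
$$

has a nondegenerate minimum at $(1,1)$, so all nearby orbits are periodic. Since $\varphi_1(1)=4$, we have $S\to\infty$ along them. Thus $b$ and $z$ tend to zero, while $u$ oscillates forever on every nearby orbit other than the equilibrium.

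## 3 The boundary vector field

### 3.1 A family of problems

Let $\mathcal K$ be a product of semidefinite cones, with half-lines allowed. Let $h_0$ be a sum of their log-determinant barriers with positive integer multiplicities. Let $\Lambda$ be a diagonal operator that assigns a nonnegative integer *weight* to each coordinate. We require, for each $t>0$, that $t^\Lambda\mathcal K=\mathcal K$ and that $h_0(t^\Lambda p)-h_0(p)$ does not depend on $p$. Denote by $\operatorname{tr}p$ the sum of the diagonal entries of $p$, and by $\operatorname{tr}_0p$ the sum of those of weight zero.

Given a polynomial $g$, an integer $m\ge1$ at least its weighted degree, and an integer $N\ge1$, define

$$
\begin{aligned}
\mathcal X&=\{(X,r)\in\mathcal K\times\mathbb R_+:\operatorname{tr}X+r\le N\},\\
h(X,r)&=h_0(X)-N\ln r-\ln(N-\operatorname{tr}X-r),\\
f(X,r)&=r^m\big(N/m+g(r^{-\Lambda}X)\big).
\end{aligned}\tag{3.1}
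$$

Then $\mathcal X$ is compact and $f$ is a polynomial. Also $h=-\ln\det\mathcal A$ for a block diagonal $\mathcal A$ with some repeated blocks. So (3.1) is an instance of (P).

We use the coordinates $(p,r)$, where $p=r^{-\Lambda}X$. Set

$$
h_N(p)=h_0(p)-\ln(N-\operatorname{tr}_0p),\qquad \kappa(p)=1+\frac{mg(p)-\langle\nabla g(p),\Lambda p\rangle}N.
$$

The *boundary field* and its limit are

$$
Y_N=\kappa\,\Lambda p-(\nabla^2h_N)^{-1}\nabla g,\qquad Y_\infty=\Lambda p-(\nabla^2h_0)^{-1}\nabla g.
$$

For fixed $g$ and $m$, we have $\kappa\to1$ and $Y_N\to Y_\infty$ as $N\to\infty$, with all derivatives, on compact subsets of $\operatorname{int}\mathcal K$.

For iterates with coordinates $(p^k,r_k)$, put $\tau_0=0$ and $\tau_{k+1}=\tau_k+\alpha_kr_k^m$. Let $p(\tau)$ be the piecewise linear curve with $p(\tau_k)=p^k$.

**Proposition 3.1.** *Let $\gamma\ge1+1/m$ and $L_0>0$. Let $K\subset\operatorname{int}\mathcal K$ be compact, with $\operatorname{tr}_0<N$ and $\kappa\ge2/3$ on $K$. There are $C,\bar r>0$ such that the following holds for (HBA) and (BG) whenever*

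$$
L\ge L_0,\qquad r_0\le\bar r,\qquad 0\le\mu_k\le r_0^{m+1}(k+1)^{-\gamma}.
$$

*(a) If $p^0,\dots,p^k\in K$, then*

$$
|p'(\tau)-Y_N(p(\tau))|\le Cr_0e^{-\tau/2}\qquad\text{for almost all }\tau\le\tau_{k+1}. \tag{3.2}
$$

*(b) If $p^k\in K$ for all $k$, then $\tau_k\to\infty$, $\tau_{k+1}-\tau_k\to0$ and $r_k\to0$.*

*The corresponding statements hold for the flow (1.1), with $d\tau=r^m\,dt$.*

*Proof.* See Appendix A. ∎

### 3.2 Blocks of size two

For the rest of this section, $\mathcal K$ is a product of $d$ cones of $2\times2$ matrices. Their entries $(u_i,b_i,z_i)$ have weights $(0,1,2)$, and $h_0=-\sum_i\ln(u_iz_i-b_i^2)$.

**Lemma 3.2.** *(a) Let $s_i=u_i-b_i^2/z_i=-1/\partial_{u_i}h_0$. In the coordinates $(s,b,z)$, with all partial derivatives taken in these coordinates, the field $Y_\infty$ is*

$$
s_i'=-s_i^2\,\partial_{s_i}g,\qquad
\begin{pmatrix}b_i\\ z_i\end{pmatrix}'=\begin{pmatrix}b_i\\2z_i\end{pmatrix}-W(s_i,b_i,z_i)\begin{pmatrix}\partial_{b_i}g\\ \partial_{z_i}g\end{pmatrix}, \tag{3.3}
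$$

*where*

$$
W(s,b,z)=\begin{pmatrix}b^2+sz/2&bz\\ bz&z^2\end{pmatrix}.
$$

*(b) If $g$ depends only on $(b,z)$, then the functions $s_i^N=-1/\partial_{u_i}h_N$ are first integrals of $Y_N$. They converge smoothly to $s_i$ as $N\to\infty$.*

*Proof.* (a) At a block $p$, the inverse metric pairs symmetric matrices $E,E'$ to $\operatorname{tr}(pEpE')$. On $db$ and $dz$ this gives the matrix $W$. The differential $ds$ is the matrix $aa^\top$ with $a=(1,-b/z)^\top$, and $pa=(s,0)^\top$. Hence $ds$ has squared norm $s^2$ and is orthogonal to $db$ and $dz$. Finally, $t^\Lambda$ leaves $s$ unchanged.

(b) The function $\langle\nabla h_N(p),\Lambda p\rangle$ is constant. Differentiating it gives $\nabla^2h_N\,\Lambda p=-\Lambda\nabla h_N$. So along $Y_N$,

$$
(\nabla h_N)'=-\kappa\Lambda\nabla h_N-\nabla g.
$$

The $u$-components of the right-hand side vanish. The convergence of $s_i^N$ is immediate. ∎

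The next lemma passes from a convex $g$ to a convex $f$. Put $T(b,z,r)=(|b|^2+r^2)^2+|z|^2$.

**Lemma 3.3.** *Let $m$ be a multiple of four, and let $\hat g(b,z)$ be a convex polynomial of weighted degree at most $m-5$. Let $g=\hat g+\varepsilon_1T(b,z,1)^{m/4}$ with $\varepsilon_1>0$. For all large $N$, the polynomial $f$ in (3.1) is convex and nonnegative on $\mathbb R^{3d+1}$. It vanishes exactly where $(b,z,r)=0$.*

*Proof.* In this proof $(u,b,z)$ are the entries of $X$. The function $f$ does not depend on $u$, and

$$
f=\frac Nmr^m+\varphi+\varepsilon_1T^{m/4},\qquad \varphi=r^m\hat g(b/r,z/r^2).
$$

The polynomial $\varphi$ is divisible by $r^5$. We have $f(tb,t^2z,tr)=t^mf(b,z,r)$, so the Hessians at these two points are congruent up to a positive factor. It therefore suffices to work on the compact set $\{T=1\}$.

On this set, $\nabla^2(T^{m/4})\succeq\nabla^2T\succeq2r^2I$ and $\nabla^2\varphi=O(|r|^3)$. Hence there is $r_1>0$, independent of $N$, such that $\nabla^2f\succeq0$ and $f>0$ where $|r|\le r_1$.

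Where $|r|\ge r_1$, the $(b,z)$-block of $\nabla^2f$ is uniformly positive definite, because $\hat g$ is convex. Increasing $N$ changes only the $rr$-entry, through the term $N(m-1)r^{m-2}$. For large $N$ the Schur complement is positive, and so is $f$. ∎

## 4 Asymptotic analysis for fast schedules

In this section we fix $c>0$ and $\gamma>1$. A schedule is *fast* if $0\le\mu_k\le c(k+1)^{-\gamma}$. This includes $\mu_k=0$.

### 4.1 Convex objectives

Let $q:[0,\infty)\to\mathbb B$ be a solution of a differential equation. We say that $(x^k)$ *follows* $q$ if there are a $C^1$ embedding $\iota$ of $\mathbb B$ into the solution set of (P) and times $t_k\uparrow\infty$ such that

$$
t_{k+1}-t_k\to0,\qquad x^k-\iota(q(t_k))\to0.
$$

In that case $\omega(x^0)$ is the image under $\iota$ of the limit set of $q$.

**Theorem 4.1.** *Let $V$ be a $C^1$ vector field on $\mathbb B$ with $\langle V(q),q\rangle<0$ for $|q|=1$, and let $\eta>0$. There are an instance of (P) in $\mathbb R^{3d+1}$ and a constant $L_0$ such that $f$ is a convex polynomial, $\mathcal A$ has blocks of size at most two, and $(f,h)$ is $L_0$-smooth. For (HBA) and (BG), with any $L\ge L_0$ and any fast schedule, the following hold.*

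*(a) For each $q_0$ with $|q_0|\le1/2$ there is a nonempty open set of starting points with this property: the iterates follow a solution of $\dot q=\tilde V(q)$, where $|q(0)-q_0|\le\eta$ and $\|\tilde V-V\|_{C^1}\le\eta$. The field $\tilde V$ may depend on the starting point.*

*(b) There is a single field $\tilde V$ with $\|\tilde V-V\|_{C^1}\le\eta$ such that each of its solutions with $|q(0)|\le1/2$ is followed by the iterates from some starting point.*

*The same conclusions hold for the flow (1.1) after a change of time.*

*Proof.* By approximation we may assume that $V$ is a polynomial. We use (3.1) with the cone of Section 3.2.

*Step 1: a neutral equilibrium.* Consider one block near $(s,b,z)=(1,3,1)$. With $\Delta=(b-3,z-1)^\top$, let

$$
g_0(b,z)=-6(b-3)+20(z-1)+\tfrac12\Delta^\top P\Delta,\qquad P=\begin{pmatrix}3&-14\\-14&66\end{pmatrix}.
$$

Since $\det P=2$, this function is strongly convex. At the base point,

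$$
W_0=W(1,3,1)=\begin{pmatrix}19/2&3\\3&1\end{pmatrix},\qquad W_0\nabla g_0=\begin{pmatrix}3\\2\end{pmatrix}.
$$

So the base point is an equilibrium of (3.3). The Jacobian in $(b,z)$ is

$$
J=\begin{pmatrix}1&0\\0&2\end{pmatrix}-\begin{pmatrix}-16&57\\-6&22\end{pmatrix}-W_0P=\begin{pmatrix}61/2&-122\\11&-44\end{pmatrix},
$$

where the second matrix comes from differentiating $W$. For $\ell_1=\frac1{27}(22,-61)^\top$ and $\ell_2=(1,-4)^\top$ we find

$$
\ell_1^\top J=0,\qquad \ell_2^\top J=-\tfrac{27}2\,\ell_2^\top,\qquad \ell_1^\top W_0\ell_2=\tfrac29. \tag{4.1}
$$

Thus one coordinate is neutral and the other contracts. By the last identity, a gradient in the contracting coordinate moves the neutral one.

*Step 2: inserting $V$.* For $\delta>0$, define $q,y,\sigma\in\mathbb R^d$ by

$$
q_i=\frac{\ell_1^\top\Delta_i}\delta,\qquad y_i=\frac{\ell_2^\top\Delta_i}\delta,\qquad \sigma_i=\frac{s_i-1}{\delta^2}.
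$$

Let $K^+=\{|q|,|y|,|\sigma|\le2\}$. For $\varepsilon>0$ and an integer $j$, set

$$
\hat g=\sum_ig_0(b_i,z_i)+\delta^2\psi(q,y),\qquad \psi=-\frac92\,\varepsilon\,\langle y,V(q)\rangle+\Big(\frac{|q|^2+|y|^2}9\Big)^j.
$$

Up to an affine function, $\hat g/\delta^2$ equals $Q+\psi$, where $Q$ is a fixed positive definite quadratic form in $(q,y)$. For small $\varepsilon$, the sum is convex on $\{|q|^2+|y|^2\le18\}$. For large $j$, the Hessian of the second term of $\psi$ dominates that of the first outside this ball. Hence $\hat g$ is a convex polynomial.

Let $\delta\to0$. By (3.3) and (4.1), the field $Y_\infty$ of $\hat g$ converges in $C^1(K^+)$ to

$$
\begin{aligned}
q'&=-(\ell_1^\top W_0\ell_1)\nabla_q\psi-\tfrac29\nabla_y\psi,\\
y'&=-\tfrac{27}2y-\tfrac29\nabla_q\psi-(\ell_2^\top W_0\ell_2)\nabla_y\psi,\\
\sigma'&=0.
\end{aligned}
$$

The dependence of $W$ on $s$ disappears in this limit because $s_i-1=O(\delta^2)$. Also, since $u_i=s_i+b_i^2/z_i$,

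$$
(u_i-10)/\delta\to15q_i-\tfrac{56}9y_i\qquad\text{in }C^1(K^+). \tag{4.2}
$$

On $K^+$, the second term of $\psi$ tends to zero with all derivatives as $j\to\infty$.

Given a small $\varepsilon$, we choose the other parameters in this order:

1. $j$ large, and then $\delta$ small;
2. $m$ as in Lemma 3.3, with $1+1/m\le\gamma$;
3. $\varepsilon_1$ small, and $g=\hat g+\varepsilon_1T(b,z,1)^{m/4}$;
4. $N$ large.

From now on, $\sigma$ is defined with $s^N$ in place of $s$. For large $N$ this changes the chart arbitrarily little. By Lemmas 3.2 and 3.3, the choices can be made so that $f$ is convex, the hypotheses of Proposition 3.1 hold on $K^+$, the error in (4.2) is at most $\varepsilon$, and $Y_N$ has the form

$$
q'=\varepsilon A(q,y)+O(\varepsilon^2),\qquad y'=-\tfrac{27}2y+\varepsilon B(q,y)+O(\varepsilon^2),\qquad \sigma'=0. \tag{4.3}
$$

Here $A$ and $B$ are polynomials independent of $\varepsilon$, with $A(q,0)=V(q)$. The errors are measured in $C^1(K^+)$, and the last equation is exact. Let $L_0$ be any smoothness constant of $(f,h)$.

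*Step 3: an invariant manifold.* Put $\zeta=(q,\sigma)$. Fix a cutoff function that is supported in the interior of $K^+$ and equals one on $\{|q|,|y|,|\sigma|\le1\}$. Multiply all terms of (4.3) except $-\frac{27}2y$ by it, and regard $\zeta$ as a point of the torus $(\mathbb R/6\mathbb Z)^{2d}$.

By (D1), the resulting field $Z$ has an invariant graph $y=\Phi(\zeta)$, with $\|\Phi\|_{C^1}\to0$ as $\varepsilon\to0$. For $q\in\mathbb B$ and $|\sigma|\le1$, define

$$
V_\sigma(q)=\varepsilon^{-1}Z_q\big(q,\Phi(q,\sigma),\sigma\big),\qquad \iota_\sigma(q)=\big(u(q,\Phi(q,\sigma),\sigma),0,0,0\big),
$$

where $Z_q$ is the $q$-component of $Z$. By Lemma 3.3, $\iota_\sigma$ takes values in the solution set.

Choose $y_0\in(0,1)$, independent of $\varepsilon$, such that $\langle A(q,y),q\rangle<0$ whenever $|q|=1$ and $|y|\le y_0$. Let $K=\{|q|\le1,\ |y|\le y_0,\ |\sigma|\le1\}$. We fix $\varepsilon$ so small that:

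- $\|V_\sigma-V\|_{C^1}\le\eta$ for all $|\sigma|\le1$;
- each $\iota_\sigma$ is an embedding, which is possible by (4.2);
- $|\Phi|<y_0/2$, and $Y_N$ points strictly into $K$ on the faces $|q|=1$ and $|y|=y_0$;
- the field induced by $Z$ on the graph, written in the coordinate $\zeta$, has Lipschitz constant at most $1/4$.

Denote the flow of this induced field by $\phi_\tau$. On $K$, it keeps $\sigma$ fixed and solves $q'=\varepsilon V_\sigma(q)$.

*Step 4: the iterates.* Take a starting point with

$$
|q|<\tfrac34,\qquad|\sigma|<\tfrac12,\qquad|y-\Phi(\zeta)|<\bar r,\qquad\bar r/2<r_0<\bar r,
$$

where $\bar r$ is small. Suppose for now that $c\le(\bar r/2)^{m+1}$, so that Proposition 3.1 applies. The constants $C$ below do not depend on $\bar r$.

By (3.2), the curve $p(\tau)$ cannot leave $K$ through the faces $|q|=1$ or $|y|=y_0$. The total change of $\sigma$ is at most $C\bar r$. Hence the curve stays in $K$ forever.

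Let $E=y-\Phi(\zeta)$. The invariance of the graph gives

$$
E'=-\tfrac{27}2E+O(\varepsilon|E|)+O(\bar re^{-\tau/2}),
$$

where the constant in the first error term is independent of $\varepsilon$. As $\varepsilon$ is small, $|E(\tau)|\le C\bar re^{-\tau/2}$. So $\zeta(\tau)$ satisfies the equation of $\phi$ up to an error $C\bar re^{-\tau/2}$. For $t\ge\tau$ it follows that

$$
\Big|\frac d{dt}\phi_{\tau-t}(\zeta(t))\Big|\le C\bar r\,e^{(t-\tau)/4}e^{-t/2}.
$$

Therefore $\zeta_\infty=\lim_{t\to\infty}\phi_{-t}(\zeta(t))$ exists, and

$$
|\zeta(\tau)-\phi_\tau(\zeta_\infty)|\le C\bar re^{-\tau/2}. \tag{4.4}
$$

Write $\zeta_\infty=(q_\infty,\sigma_\infty)$. Since $r_k\to0$, all coordinates of $x^k$ other than $u$ tend to zero. Thus $(x^k)$ follows the solution of $\dot q=V_{\sigma_\infty}(q)$ starting at $q_\infty$, with $t_k=\varepsilon\tau_k$ and $\iota=\iota_{\sigma_\infty}$. Taking $\tau=0$ in (4.4) proves (a).

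For (b), let $\tilde V=V_0$ and $|q_0|\le1/2$. Fix $r_0$, and start on the graph of $\Phi$ with $\zeta(0)$ in the closed ball of radius $1/8$ about $(q_0,0)$. The iterates depend continuously on $\zeta(0)$, and the limit defining $\zeta_\infty$ is uniform. So $\zeta_\infty$ is a continuous function of $\zeta(0)$. By (4.4), for small $\bar r$ the map

$$
\zeta(0)\mapsto(q_0,0)+\zeta(0)-\zeta_\infty
$$

sends this ball into itself. Brouwer's theorem gives a starting point with $\zeta_\infty=(q_0,0)$.

If $c>(\bar r/2)^{m+1}$, multiply $f$ and $L_0$ by $c(2/\bar r)^{m+1}$ and use the scale invariance from Section 2.1. The proof for the flow is the same. ∎

**Corollary 4.2.** *For (HBA) and (BG) with a fast schedule, and for the flow (1.1), each of the following occurs with a convex polynomial objective.*

*(a) In dimension seven, $\omega(x^0)$ is a simple closed curve for all $x^0$ in a nonempty open set.*

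*(b) Let $\Omega$ be any compact hyperbolic set of a smooth vector field on $\mathbb R^d$ that is the limit set of one of its points. Then $\omega(x^0)$ is homeomorphic to $\Omega$ for some $x^0$. This covers suspended horseshoes and hyperbolic strange attractors.*

*Proof.* For (a), take $d=2$ and a field with a stable cycle through $q_0$. Apply Theorem 4.1(a) and (D2). For (b), rescale so that $\Omega\subset\{|q|<1/2\}$, and modify the field near $|q|=1$ so that it points inward. Apply Theorem 4.1(b) and (D3). ∎

### 4.2 Non-convex objectives

In Theorem 4.1 every accumulation point is optimal. Without convexity, even stationarity can fail.

**Theorem 4.3.** *There are an instance of (P) in $\mathbb R^8$, a smoothness constant $L_0$, and a nonempty open set of starting points for which $\omega(x^0)$ contains a point that is not a KKT point. This holds for (HBA) and (BG), with any $L\ge L_0$ and any fast schedule, and for the flow (1.1).*

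*Proof.* We first construct a stable cycle, and then attach one more variable to it.

Take $d=2$ and a field $V$ with a stable cycle. Steps 1–3 of the previous proof also apply with $\varepsilon_1=0$ and $N=\infty$. They give a polynomial $\hat g(b,z)$ whose field (3.3), restricted to $s_1=s_2=1$, has a stable cycle on which $u$ is not constant.

Add $\frac12\sum_i(s_i-1)^2$ to $\hat g$. This changes the first equation in (3.3) to $s_i'=-s_i^2(s_i-1)$ and leaves the others unchanged. The cycle is now stable in all six variables. Approximate the new function in $C^2$, near the cycle, by a polynomial $g_1(u,b,z)$. By (D2), its field $Y^1$ has a stable cycle $\Gamma$ on which $u(\tau)$ is not constant.

Fix $m$ at least the weighted degree of $g_1$, with $1+1/m\le\gamma$. We claim that there is a polynomial $a$ with

$$
a(u(0))<0,\qquad \bar a(\tau):=\int_0^\infty e^{-mt}a(u(\tau-t))\,dt>0\quad\text{for all }\tau.
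$$

Indeed, $u(\tau)$ is analytic, so it equals $u(0)$ only finitely often in each period. Take a continuous function with values in $[-1,1]$ that equals $-1$ at $u(0)$ and $1$ outside a small neighborhood of $u(0)$. It has both properties, and so does a close polynomial approximation.

Now enlarge $\mathcal K$ by a half-line $w\ge0$ of weight $m$. For an integer $M$, apply (3.1) with the barrier $Mh_0-\ln w$ and the polynomial $g=Mg_1+wa(u)$. With $p$ denoting the six old variables, the field $Y_\infty$ is

$$
p'=Y^1(p)-\frac wM\nabla^2h_0(p)^{-1}\nabla a,\qquad (1/w)'=a(u)-m/w.
$$

For $M=\infty$ this system is triangular. It has the stable cycle given by $\Gamma$ and $w=1/\bar a(\tau)$. Choose $M$ large, and then $N$ large. By (D2), $Y_N$ has a nearby stable cycle $\Gamma'$, which contains a point whose $u$-coordinate $\bar u$ satisfies $a(\bar u)<0$.

Start with $p^0$ near $\Gamma'$ and $\bar r/2<r_0<\bar r$, rescaling $f$ as before if necessary. By Proposition 3.1 and (D2), $r_k\to0$ and the sequence $(p^k)$ accumulates on all of $\Gamma'$. So $\omega(x^0)$ contains the point $\bar x$ with $u=\bar u$ and all other coordinates zero.

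In the original variables, $\partial f/\partial w=a(u)$. Increasing $w$ from $\bar x$ is feasible, because $\bar u_1+\bar u_2<N$, and it decreases $f$ to first order. Hence $\bar x$ is not a KKT point. ∎

## 5 Asymptotic analysis for slow schedules

### 5.1 Convex objectives

For Euclidean gradient flows, a slowly vanishing penalty makes the trajectory track the path of penalized minimizers [3]. We prove the analogous statement for HBA. Let $\bar x(\mu)$ be the minimizer of $F_\mu$.

**Theorem 5.1.** *Let $h$ be a $\theta$-self-concordant barrier for a convex body $\mathcal X$. Let $f$ be convex and continuous on $\mathcal X$ and differentiable in its interior, and let $(f,h)$ be $L$-smooth with $L>0$. Suppose that $\mu_k\downarrow0$ and $1/\mu_{k+1}-1/\mu_k\to0$. Then, from any interior starting point, (HBA) satisfies*

$$
\|x^k-\bar x(\mu_k)\|_{x^k}\to0.
$$

*In particular, for (P) with a convex polynomial $f$, the iterates converge to a solution.*

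The hypothesis holds for $\mu_k=c(k+1)^{-\gamma}$ with $0<\gamma<1$.

*Proof.* We may assume $h\ge0$. With $L_k=L+\mu_k$, one step decreases $F_{\mu_k}$ by at least $\lambda_k-L_k\ln(1+\lambda_k/L_k)$ [14, App. B]. Since $F_{\mu_{k+1}}\le F_{\mu_k}$ and $f$ is bounded below, these decreases are summable. Hence $\sum_k\lambda_k^2<\infty$ and $\alpha_k\to1/L$.

Write $\bar x_k=\bar x(\mu_k)$, $D_k=D_h(\bar x_k,x^k)$ and $D_k^+=D_h(\bar x_k,x^{k+1})$. The three-point identity gives

$$
D_k^+=D_k+D_h(x^k,x^{k+1})+\langle\nabla h(x^k)-\nabla h(x^{k+1}),\bar x_k-x^k\rangle.
$$

By (2.2), for large $k$ the difference of gradients equals $\alpha_k\nabla F_{\mu_k}(x^k)$, up to an error of dual norm $O(\lambda_k^2)$. Convexity of $f$ and optimality of $\bar x_k$ give

$$
\langle\nabla F_{\mu_k}(x^k),\bar x_k-x^k\rangle\le-\mu_kD_k.
$$

By (2.1), $\|\bar x_k-x^k\|_{x^k}\le2(1+D_k)$. Therefore

$$
D_k^+\le(1-\alpha_k\mu_k)D_k+C\lambda_k^2(1+D_k). \tag{5.1}
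$$

Next we bound the motion of the center. Let $t_k=\|\bar x_{k+1}-\bar x_k\|_{\bar x_k}$. We have $\nabla f(\bar x_k)=-\mu_k\nabla h(\bar x_k)$. Monotonicity of $\nabla f$ and (2.1) then yield

$$
\mu_{k+1}\frac{t_k^2}{1+t_k}\le(\mu_k-\mu_{k+1})\langle\nabla h(\bar x_k),\bar x_{k+1}-\bar x_k\rangle\le(\mu_k-\mu_{k+1})\sqrt\theta\,t_k.
$$

Since $\mu_k/\mu_{k+1}-1=o(\mu_k)$, we get $t_k=o(\mu_k)$. A second use of the three-point identity gives

$$
D_{k+1}=D_k^++D_h(\bar x_{k+1},\bar x_k)+\langle\nabla h(\bar x_k)-\nabla h(x^{k+1}),\bar x_{k+1}-\bar x_k\rangle.
$$

By (2.1) for $h^*$, the dual norm at $\bar x_k$ of this difference of gradients is at most $2(1+D_k^+)$. So $D_{k+1}\le D_k^++o(\mu_k)(1+D_k^+)$. Combining this with (5.1), for large $k$ and a larger $C$,

$$
D_{k+1}\le\Big(1-\frac{\mu_k}{2L}\Big)(1+C\lambda_k^2)D_k+o(\mu_k)+C\lambda_k^2.
$$

We have $\sum_k\lambda_k^2<\infty$, and $\sum_k\mu_k=\infty$ because $1/\mu_k=o(k)$. Hence $D_k\to0$, and (2.1) proves the first claim.

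For (P), the curve $\bar x(\mu)$ is bounded and semialgebraic, so it has a limit as $\mu\to0$. The limit is optimal because $f(\bar x(\mu))-f^*\le\mu\theta$. ∎

### 5.2 Non-convex objectives

Theorem 5.1 relies on the uniqueness of $\bar x(\mu)$. If $F_\mu$ has a circle of local minimizers, the iterates can track the circle and still rotate along it. The mechanism is a geometric phase, as in a body that turns while its angular momentum is zero [15].

**Theorem 5.2.** *There is an instance of (P) in $\mathbb R^7$ with the following property. Let $\gamma\in(0,1)$ and $c,L>0$, and let $\mu_k=c(k+k_0)^{-\gamma}$ with $k_0$ sufficiently large. Then, for (HBA) and (BG), the set $\omega(x^0)$ is a simple closed curve for all $x^0$ in a nonempty open set.*

*Proof.* See Appendix B. ∎

## 6 Conclusion

With the log-determinant barrier, convexity and polynomial data do not make Hessian-barrier or Bregman gradient iterates converge. The obstruction is already present in the flow, so smaller steps do not remove it. A barrier parameter decreasing like $k^{-\gamma}$ repairs the convex case for $\gamma<1$, but not for $\gamma>1$. It does not repair the non-convex case in either range. None of this affects the guarantees of [14] for a fixed $\mu>0$.

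Three points remain open. We have not treated the borderline schedule $\mu_k=c/k$. We have not estimated the degree of $f$ or the size of $\mathcal A$ in Theorem 4.1, and we do not know whether a convex quadratic objective can fail to give convergence. Finally, our starting points form open sets, but we do not claim that these contain the analytic center.

## A Proof of Proposition 3.1

All implied constants are uniform for $p\in K$, small $r$, and $L\ge L_0$. Write a tangent vector at $x=(r^\Lambda p,r)$ as $(r^\Lambda\xi,r\vartheta)$. By the invariance of $h_0$, its squared local norm is

$$
\nabla^2h_0(p)[\xi,\xi]+N\vartheta^2+\frac{(\operatorname{tr}(r^\Lambda\xi)+r\vartheta)^2}{(N-\operatorname{tr}(r^\Lambda p)-r)^2}.
$$

The matrix of this form is $\operatorname{diag}(\nabla^2h_N(p),N)+O(r)$. In the same coordinates, $dh$ has bounded coefficients, and

$$
df=r^m\big(\langle\nabla g(p),\xi\rangle+N\kappa(p)\vartheta\big).
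$$

We show by induction that, as long as the previous iterates lie in $K$,

$$
r_k\le r_0e^{-\tau_k/2},\qquad r_k^{-m}\le(k+1)r_0^{-m}. \tag{A.1}
$$

Assume (A.1) and $p^k\in K$. Since $\gamma\ge(m+1)/m$, we have $\mu_k\le r_k^{m+1}$. Put $\Delta\tau=\alpha_kr_k^m$. Then $\alpha_k\lambda_k=O(\Delta\tau)$ and $\Delta\tau=O(r_k)$. By (2.3), the step $x^{k+1}-x^k$ has coordinates

$$
(\xi,\vartheta)=-\Delta\tau\Big[\big((\nabla^2h_N)^{-1}\nabla g,\ \kappa\big)(p^k)+O(r_k)\Big].
$$

Consequently,

$$
\begin{aligned}
p^{k+1}&=(1+\vartheta)^{-\Lambda}(p^k+\xi)=p^k+\Delta\tau\,[Y_N(p^k)+O(r_k)],\\
r_{k+1}&=r_k\big(1-\Delta\tau\,[\kappa(p^k)+O(r_k)]\big).
\end{aligned}\tag{A.2}
$$

For small $\bar r$, the second line gives $r_{k+1}\le r_ke^{-\Delta\tau/2}$. It also gives $r_{k+1}^{-m}-r_k^{-m}=O(\alpha_k)\le r_0^{-m}$. This closes the induction.

The field $Y_N$ is Lipschitz near $K$. So the first line of (A.2), together with (A.1), gives (3.2).

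For (b), suppose that $\tau_k$ is bounded. By (A.2), $r_k$ is then bounded away from zero, so $\sum_k\alpha_k<\infty$. This is impossible, because $\lambda_k$ and $\mu_k$ are bounded. Thus $\tau_k\to\infty$, and (A.1) gives the other claims.

For the flow, the same formulas give $p'=Y_N(p)+O(r)$ and $(\ln r)'=-\kappa(p)+O(r)$ directly. ∎

## B Proof of Theorem 5.2

*The instance.* Let $\mathcal K$ be the cone of $3\times3$ matrices

$$
p=\begin{pmatrix}U&b\\ b^\top&z\end{pmatrix}\succeq0,\qquad b\in\mathbb R^2,
$$

with $h_0=-\ln\det$ and weights $0,1,2$ on $U,b,z$. Plane rotations $R$ act by $(U,b,z)\mapsto(RUR^\top,Rb,z)$. Let $p^*$ be given by $U=\operatorname{diag}(2,3)$, $b=(1,1)^\top$ and $z=1$. The map

$$
I(p)=\big(\operatorname{tr}U,\ \det U,\ |b|^2,\ b^\top Ub,\ z\big)
$$

is invariant under rotations. Together with the angle $\varphi$ of $b$, it gives coordinates near the orbit of $p^*$.

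Use (3.1) with $N=6$, $m=4$ and $g=M|I(p)-I(p^*)|^2$, where $M$ is a large constant. Both $f$ and $h$ are invariant under rotations.

*The circle of minimizers.* Put $\varrho=\mu^{1/4}$, $t=\ln(r^4/\mu)$ and $\xi=(I,t)$. Up to a term depending only on $\mu$, the function $F_\mu/\mu$ equals a function $\Psi(\xi;\varrho)$ that is smooth up to $\varrho=0$, with

$$
\Psi(\xi;0)=e^t(3/2+g)-2t+h_N.
$$

Minimizing over $t$ leaves $2\ln(3/2+g)+h_N$, up to a constant. For large $M$, this function of $I$ has a nondegenerate local minimum at distance $O(1/M)$ from $I(p^*)$. By the implicit function theorem, $\Psi(\cdot;\varrho)$ has a smooth branch $\bar\xi(\varrho)$ of nondegenerate local minimizers for small $\varrho$.

*Tracking.* Relabel the iterates so that $k\ge k_0$ and $\mu_k=ck^{-\gamma}$. Let $e_k=\xi_k-\bar\xi(\varrho_k)$. As in Appendix A, the metric in the coordinates $(\xi,\varphi)$ is smooth and positive definite up to $\varrho=0$. Let $B$ be the $\xi$-block of its inverse. While $e_k$ is small, we have $\lambda_k=O(\mu_k|e_k|)$ and

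$$
e_{k+1}=e_k-\alpha_k\mu_kB\,\nabla\Psi(\xi_k;\varrho_k)+O(\lambda_k^2)+O(1/k).
$$

The last term accounts for the change of $\mu$.

At $\xi=\bar\xi(0)$ and $\varrho=0$, both $B$ and $\nabla^2\Psi$ are positive definite. Measure $e_k$ in the norm defined by $B^{-1}$ at that point. Then there are $c_1,C>0$ such that, for large $k_0$ and small $e_k$,

$$
|e_{k+1}|\le(1-c_1k^{-\gamma})|e_k|+C/k.
$$

Let $C'=2C/c_1$, and start in the open set where $|e_{k_0}|<C'k_0^{\gamma-1}$. Since $k^{\gamma-1}-(k+1)^{\gamma-1}=o(1/k)$, induction gives $|e_k|\le C'k^{\gamma-1}$ for all $k\ge k_0$. Therefore

$$
\xi_k\to\bar\xi(0),\qquad \lambda_k=O(1/k),\qquad \ln r_k=-\frac\gamma4\ln k+O(1). \tag{B.1}
$$

*Rotation.* Since $F_\mu$ is invariant, $v^k$ is orthogonal to the rotation field $\partial_\varphi$ in the metric $H$. In the coordinates $(I,\ln r,\varphi)$, this condition reads

$$
d\varphi=a_0\,d\ln r+\langle a_1,dI\rangle,
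$$

where $a_0$ and $a_1$ are smooth functions of $(I,r)$ up to $r=0$. The coefficient $a_0$ is a nonzero multiple of

$$
\nabla^2h_0(p)[\Lambda p,\partial_\varphi]=-\frac{2\,b^\top U^{-1}b^\perp}{z-b^\top U^{-1}b},\qquad b^\perp=(-b_2,b_1)^\top.
$$

This expression equals $2$ at $p^*$. So for large $M$, the limit $\bar a_0$ of $a_0$ along the iterates is nonzero. Let $\bar a_1$ be the limit of $a_1$.

Lift $\varphi$ to the real line. By (2.3) and (B.1),

$$
\varphi_{k+1}-\varphi_k=\bar a_0(\ln r_{k+1}-\ln r_k)+\langle\bar a_1,I_{k+1}-I_k\rangle+o(1/k).
$$

Summing gives $\varphi_k=-(\bar a_0\gamma/4+o(1))\ln k$. The angle is unbounded and its increments tend to zero, so it accumulates at every value modulo $2\pi$.

Hence $\omega(x^0)$ consists of all points with $U=R\bar UR^\top$ and other coordinates zero, for a fixed $\bar U$ close to $\operatorname{diag}(2,3)$. This set is a simple closed curve. ∎
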